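# OPTIMAL CONTROL WITH NONLOCAL RADIATION IS STRONGLY NP-HARD IN A FIXED THREE-DIMENSIONAL CRUCIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global solution of the problem of Meyer, Philip, and Tröltzsch, in which a heat source steers the temperature gradient in a radiating cavity. We fix the Tikhonov parameter, a constant ambient temperature, and a three-dimensional crucible whose inner wall contains a flat piece with locally constant material coefficients. Only the desired gradient and the upper control bound vary. We show that the reduced objective reproduces every box-constrained quadratic program, up to scaling and an arbitrarily small error. For programs of finite range on a planar lattice, data of polynomial size suffice. Consequently, it is strongly NP-hard to decide whether a given strict local minimizer is globally optimal. Moreover, every finite positive number of optimal controls occurs. The constructions use large oscillating targets and small intense heaters. The hardness result is also proved for $L^2$-tracking of $-\Delta y+y^3=u$ in three dimensions with boundary value 1.

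**Key words.** Optimal control, semilinear elliptic equations, nonlocal radiation, global optimization, NP-hardness, analytic continuation

**AMS subject classifications.** 49K20, 35J65, 68Q17, 90C26, 80M50

## 1. Introduction

In the sublimation growth of silicon carbide, the quality of the crystal depends on the temperature gradient in a gas-filled cavity $\Omega_g$, which is enclosed by a heated crucible $\Omega_s$. Meyer, Philip, and Tröltzsch [9] formulated the choice of the heat source $u$ as an optimal control problem. With lower control bound zero, it reads

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}&&\frac12\int_{\Omega_g}|\nabla y-z|^2\,dx+\frac\nu2\int_{\Omega_s}u^2\,dx\\
&\text{subject to}&&-\operatorname{div}(\kappa_s\nabla y)=u\ \text{ in }\Omega_s,\qquad -\operatorname{div}(\kappa_g\nabla y)=0\ \text{ in }\Omega_g,\\
&&&\kappa_g(\partial_{n_r}y)_g-\kappa_s(\partial_{n_r}y)_s=q_r\ \text{ on }\Gamma_r,\\
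&&&\kappa_s\partial_{n_0}y+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4\ \text{ on }\Gamma_0,\\
&\text{and}&&0\le u\le u_b\ \text{ a.e. in }\Omega_s .
\end{aligned}
$$

Here $y$ is the temperature and $z$ the desired gradient. The inner and outer walls are $\Gamma_r$ and $\Gamma_0$, with normals pointing out of $\Omega_s$. The radiative flux is
$$q_r=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon\sigma|y|^3y,$$
where $K$ is the view factor operator.

Existence of an optimal control and necessary conditions are established in [9], and candidates are computed there by a projected gradient method. State constraints and induction heating were added in [10, 5]. Since (P) is not convex, three questions remain. Is the optimal control unique? Can one verify that a computed candidate is optimal? Can an optimal control be approximated at a cost that is polynomial in the resolution of the data?

We answer these questions in every crucible that has a flat piece of inner wall with locally constant coefficients, at constant ambient temperature, and for every $\nu>0$.

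- For each $k\ge1$, there are $z$ and $u_b$ for which (P) has exactly $k$ solutions. Data of size polynomial in $n$ can produce $2^n$ strict local minimizers (Theorem 7.1).
- It is strongly NP-hard to decide whether $u=0$ is optimal, even if it is known to be a strict local minimizer (Theorem 6.2). Unless NP = coNP, the conditions of [9] therefore cannot be completed to an efficiently verifiable characterization of optimality.
- Unless P = NP, no polynomial algorithm guarantees any positive fraction of the possible improvement over $u=0$ (Corollary 6.3).

These are worst-case statements. They do not concern the constant targets or the two-dimensional examples computed in [9].

The closest earlier results are due to Pighin [13] and to Christof and Hafemeyer [4]. They show that nonlinear tracking problems can have more than one solution, and we share with them the idea that a remote target exposes the curvature of the control-to-state map. Ahmad Ali, Deckelnick, and Hinze [1] give a sufficient condition for global optimality in semilinear problems. NP-hardness is known for quadratic programs [11], for power flow problems whose network is part of the input [2], and for the selection of sites for Coulomb charges [12]. Semilinear problems with combinatorial controls are treated in [3]. We know of no earlier NP-hardness theorem for a tracking problem with a convex set of controls and one fixed, uniquely solvable semilinear elliptic equation.

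The difficulty is that a fixed equation cannot be wired like a network. Each heater interacts with all others through slowly decaying fields. The unwanted interactions must be removed by the target alone, at a cost polynomial in their number. We achieve this by continuing the fields of point sources to a Riemann surface, where monodromy isolates the product of two given fields. The duality between stable continuation and the cost of approximation is familiar from quantitative Runge theorems [15]. Products of linearized solutions are also central to inverse problems for semilinear equations [8].

Section 2 fixes the setting. Section 3 contains linear estimates and the continuation argument, and Section 4 describes the state generated by small heaters. Quadratic programs are embedded into (P) in Section 5. Sections 6 and 7 draw the consequences, and Section 8 treats a model problem without radiation.

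## 2. The mathematical setting

The following data are fixed throughout.

**(A1)** $\Omega\subset\mathbb R^3$ and $\Omega_g\Subset\Omega$ are bounded, simply connected Lipschitz domains. The surface $\Gamma_r=\partial\Omega_g$ is piecewise $C^{1,\alpha}$. We set $\Gamma_0=\partial\Omega$ and $\Omega_s=\Omega\setminus\overline{\Omega}_g$.

**(A2)** The conductivity $\kappa\in L^\infty(\Omega)$ and the measurable emissivity $\varepsilon\le1$ have positive lower bounds. The quantities $\sigma$, $\nu$, and $y_0\equiv\theta$ are positive constants.

**(A3)** After a choice of coordinates and of the unit of length, the ball $B_2=\{|x|<2\}$ lies in $\Omega$, and $\Omega_g\cap B_2=\{x_3>0\}\cap B_2$. Within $B_2$, the coefficients $\kappa_s$, $\kappa_g$, and $\varepsilon$ are constant.

With the constant values from (A3), we put
$$\kappa_+=\kappa_s+\kappa_g,\qquad c_*=\frac{6\sigma\varepsilon\theta^2}{(2\pi\kappa_+)^2}.$$

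For $u\in L^2(\Omega_s)$, the state equation has exactly one weak solution in $H^1(\Omega)$ with traces in $L^5$; see [7] and [9, Theorem 4.1]. We write $j(u)$ for the resulting value of the objective. Its minimum over the admissible set is attained [9, Theorem 5.2].

**Definition 2.1.** An *instance of size* $L\in\mathbb N$ is a pair of functions $z:\Omega_g\to\mathbb Z^3$ and $u_b:\Omega_s\to\mathbb N_0$ that are bounded by $L$, constant on the cubes of the grid $L^{-1}\mathbb Z^3$, and zero on all cubes not contained in $B_2$. It is encoded by listing its values on the cubes in $B_2$.

All numbers in an instance are thus bounded by its encoding length. NP-hardness for such instances is NP-hardness in the strong sense.

**Notation.** We set $\Gamma=\Gamma_r\cup\Gamma_0$ and $\Gamma_1=\Gamma_r\cap B_1$, and write $x=(x',x_3)$. An admissible $\bar u$ is a *sharp local minimizer* if, for some $\gamma>0$,
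$$j(u)\ge j(\bar u)+\gamma\|u-\bar u\|_{L^1}$$
for all admissible $u$ near $\bar u$ in $L^1$. The generic constants $c,C>0$ depend only on the fixed data and on the range $R$ introduced in Section 3.2. We fix a $C^2$ cutoff $\chi$, piecewise polynomial in $|x|^2$ with rational coefficients, that equals 1 on $B_{1/2}$ and is supported in $B_1$.

## 3. Auxiliary results

### 3.1. The radiation operator and the linearized equation

We recall from [9, Section 3.1] that $K1=1$ and that $K$ has a symmetric kernel with $0\le\omega(x,\tilde x)\le\pi^{-1}|x-\tilde x|^{-2}$. The kernel vanishes if $\tilde x$ lies in the tangent plane at $x$. In particular, $K$ is a contraction in every $L^p(\Gamma_r)$. Hence the operator
$$Gf=\sigma(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon f\ \text{ on }\Gamma_r,\qquad Gf=\sigma\varepsilon f\ \text{ on }\Gamma_0$$
is bounded in $L^p(\Gamma)$ for $1\le p\le\infty$, and $G1=0$ on $\Gamma_r$.

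Put $\Phi(w)=(\theta+w)^4-\theta^4$. If $y=\theta+w$ is bounded and positive on $\Gamma$, the state equation becomes
$$\int_\Omega\kappa\nabla w\cdot\nabla\zeta+\int_\Gamma G(\Phi(w))\,\zeta=\int_{\Omega_s}u\zeta\qquad\forall\zeta\in H^1(\Omega).\tag{3.1}$$

**Lemma 3.1.** *(i) On $\Gamma_1$, we have $|Gf-\sigma\varepsilon f|\le C\|f\|_{L^1(\Gamma)}$.*

*(ii) For $f\in L^2(\Omega)$ and $g\in L^4(\Gamma)$, the equation*
$$\int_\Omega\kappa\nabla v\cdot\nabla\zeta+4\theta^3\int_\Gamma (Gv)\zeta=\int_\Omega f\zeta+\int_\Gamma g\zeta\qquad\forall\zeta\in H^1(\Omega)\tag{3.2}$$
*has a unique solution, and*
$$\|v\|_{H^1}\le C(\|f\|_{L^2}+\|g\|_{L^{4/3}}),\qquad \|v\|_{L^\infty(\Omega)}+\|v\|_{L^\infty(\Gamma)}\le C(\|f\|_{L^2}+\|g\|_{L^4}).$$

*Proof:* On $\Gamma_r$, let $\varrho=(I-(1-\varepsilon)K)^{-1}\varepsilon f$. Then
$$Gf=\sigma(\varrho-K\varrho)=\sigma\varepsilon(f-K\varrho).$$
For $x\in\Gamma_1$, the kernel $\omega(x,\cdot)$ vanishes in $B_2$ and is at most $1/\pi$ elsewhere. This gives (i).

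Since $f-\varrho=(1-\varepsilon)(f-K\varrho)$, we also have
$$\int_{\Gamma_r}fGf=\sigma\int_{\Gamma_r}\varrho(\varrho-K\varrho)+\sigma\int_{\Gamma_r}\varepsilon(1-\varepsilon)(f-K\varrho)^2\ge0 .$$
Thus (3.2) is coercive, and the first estimate follows from the trace embedding into $L^4(\Gamma)$. For the second, move the integral over $\Gamma_r$ to the right-hand side and apply Stampacchia's estimate for the Robin problem with data in $L^2(\Omega)\times L^4(\Gamma)$ [9, Lemma 3.7]. ∎

### 3.2. A moment problem for products of point source fields

For $i=(i_1,i_2)\in\mathbb Z^2$, define
$$s_i=(i_1,i_2,-1),\qquad g_i(x)=|x-s_i|^{-1}.$$
A *monomial* is a formal product of between one and four of the $g_i$, with repetitions allowed. As functions on the plane $x_3=0$, the monomials are uniformly bounded and uniformly Lipschitz. The monomials $g_i$, $g_ig_j$ (including $i=j$), and $g_i^3$ are called *principal*.

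We fix a range $R\in\mathbb N$. For a signed measure $\mu$, we write $\mu(\psi)=\int\psi\,d\mu$ and denote its total variation by $\|\mu\|$.

**Lemma 3.2.** *There is an integer $k=k(R)$ with the following property. Let $\varphi=g_ig_j$ with $|i-j|_\infty\le R$, or let $\varphi=g_i^3$. Let $1/\delta\ge2$ be an integer. Then there is a real measure $\mu_\varphi$ on the set*
$$\Xi_i=\{(i_1+l\delta^k,\ i_2+\tfrac14,\ 0):\ l=0,\dots,\delta^{-k}\}$$
*such that*

- *$\|\mu_\varphi\|\le\delta^{-k}$ and $|\mu_\varphi(\varphi)-1|\le\delta$;*
- *$|\mu_\varphi(\psi)|\le\delta$ for every principal monomial $\psi\ne\varphi$;*
- *$|\mu_\varphi(\psi)|\le C$ for every monomial $\psi$.*

*Proof:* By translation, we may assume $i=0$. Only finitely many $\varphi$ remain, so the constants may depend on $\varphi$.

*Step 1: Continuation.* On the line $(t,\frac14,0)$, we have
$$g_m(t)=\big((t-t_m)(t-\bar t_m)\big)^{-1/2},\qquad t_m=m_1+\mathrm i\sqrt{1+(m_2-\tfrac14)^2}.$$
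The points $t_m,\bar t_m$, $m\in\mathbb Z^2$, are pairwise distinct and form a closed discrete set $Z\subset\mathbb C\setminus\mathbb R$. Let $\Sigma$ be the universal cover of $\mathbb C\setminus Z$, and fix a lift of $[0,1]$ to $\Sigma$. Each $g_m$ extends holomorphically to $\Sigma$, with $|g_m(t)|\le1/\operatorname{dist}(t,Z)$. Hence the family of all monomials is uniformly bounded on each compact subset of $\Sigma$.

*Step 2: An exact functional.* We construct a complex measure $\Lambda$ with compact support in $\Sigma$ such that $\Lambda(\varphi)=1$ and $\Lambda(\psi)=0$ for all other principal monomials.

Let $\varphi=g_ig_j$ with $i\ne j$. Choose a loop based at $t=0$ that winds once around $t_i$ and around no other point of $Z$. Continuation $T_i$ along this loop changes the sign of $g_i$ and preserves every other $g_m$. The functional
$$F\mapsto\big((1-T_i)(1-T_j)F\big)(0)$$
combines four point evaluations on $\Sigma$. It vanishes on a monomial unless that monomial is odd in both $g_i$ and $g_j$. The only such principal monomial is $\varphi$, on which the value is $4\varphi(0)\ne0$.

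Let $\varphi=g_i^e$ with $e\in\{2,3\}$. Continue along a fixed path to a small punctured disc around $t_i$, and put $\tau=(t-t_i)^{1/2}$. Then $g_i$ is odd in $\tau$ and has a simple pole. All other $g_m$ are even and holomorphic in $\tau$. Therefore $\varphi$ is the only principal monomial with a nonzero Laurent coefficient of $\tau^{-e}$. This coefficient is an integral over a circle around $t_i$ traversed twice, which lifts to a compact path in $\Sigma$.

In both cases, normalization gives $\Lambda$. By Step 1, $|\Lambda(\psi)|\le C$ for all monomials.

*Step 3: Stability.* Let $F=\sum c_\psi\psi$ be a finite real combination of monomials with $\sum|c_\psi|\le1$. Fix a relatively compact domain in $\Sigma$ containing $[0,1]$ and the support of $\Lambda$. There, $|F|\le C$. Since $\Sigma$ is conformally a disc, the two-constants theorem [14] yields
$$|\Lambda(F)|\le C\Big(\max_{[0,1]}|F|\Big)^{\vartheta}.$$
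Here $\vartheta\in(0,1)$ is a lower bound, on the support of $\Lambda$, for the harmonic measure of the slit $[0,1]$. It is independent of $F$.

By Young's inequality, the right-hand side is at most $\delta/2+\delta^{-k'}\max_{[0,1]}|F|$ for a fixed $k'$. Moreover, $\max_{[0,1]}|F|\le\max_{\Xi_i}|F|+C\delta^k$. For sufficiently large fixed $k$, homogeneity now gives
$$|\operatorname{Re}\Lambda(F)|\le\delta\sum|c_\psi|+\delta^{-k}\max_{\Xi_i}|F|\tag{3.3}$$
for all finite real combinations.

*Step 4: Duality.* Regard $\operatorname{Re}\Lambda$ as a functional on the subspace of pairs $((c_\psi),F|_{\Xi_i})$ in $\ell^1\oplus\mathbb R^{\Xi_i}$, normed by the right-hand side of (3.3). A Hahn–Banach extension has the form
$$\operatorname{Re}\Lambda(F)=\sum e_\psi c_\psi+\mu_\varphi(F),\qquad |e_\psi|\le\delta,\quad\|\mu_\varphi\|\le\delta^{-k}.$$
Thus $|\mu_\varphi(\psi)-\operatorname{Re}\Lambda(\psi)|\le\delta$ for every monomial. ∎

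From now on, $n\ge2$, and $S\subset\{1,\dots,n\}^2$ is a nonempty set of at most $n$ sites. A symmetric matrix $A=(A_{ij})_{i,j\in S}$ has *range $R$* if $A_{ij}=0$ for $|i-j|_\infty>R$.

Let $1/a\ge2$ be an integer. We use Lemma 3.2 with $\delta=a^2$ and put $\Xi=\bigcup_{i\in S}\Xi_i$ and $d=a^{4k+4}$. To a measure $\mu$ on $\Xi$ with weights $\mu_\xi$ we assign
$$P_\mu(x)=\frac1{2\pi}\sum_{\xi\in\Xi}\mu_\xi\,\frac{|x_3|+d}{\big(|x'-\xi'|^2+(|x_3|+d)^2\big)^{3/2}}.$$
This function is even in $x_3$ and harmonic for $x_3\ne0$. The Poisson kernel at height $d$ has mass one, and its moment of order $\frac12$ is $C\sqrt d$. Using this for the first estimate below and the mean value theorem for the second, we obtain
$$\Big|\int_{\mathbb R^2}P_\mu\psi\,dx'-\mu(\psi)\Big|\le C\sqrt d\,\|\mu\|,\qquad |2\pi P_\mu(s_i)-\mu(g_i^3)|\le Cd\,\|\mu\|\tag{3.4}$$
for all monomials $\psi$ and all $i$.

**Lemma 3.3.** *Let $A$ have range $R$, and let $|A_{ij}|\le1$ and $|\beta_i|\le1$ for $i,j\in S$. If $na\le c$, there is a measure $\mu$ on $\Xi$ such that, for all $i,j\in S$ and all monomials $\psi$ formed from sites in $S$,*
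$$\|\mu\|\le Cna^{-2k},\qquad|\mu(g_i)|+|\mu(g_ig_j)-A_{ij}|\le Cna^2,\qquad|\mu(\psi)|\le Cn,\tag{3.5}$$
*and $P_\mu(s_i)=\beta_i$.*

*Proof:* Set
$$\mu=\sum_{\{i,j\}}A_{ij}\,\mu_{g_ig_j}+\sum_{i\in S}\gamma_i\,\mu_{g_i^3}.$$
The first sum runs over unordered pairs within range $R$ and has at most $Cn$ terms. By Lemma 3.2 and (3.4), the equations $2\pi P_\mu(s_i)=2\pi\beta_i$ form a linear system for $\gamma$. Its matrix differs from the identity by at most $Ca^2$ in each entry, and its right-hand side is bounded by $2\pi+Cna^2$. For small $na$, it has a solution with $|\gamma_i|\le C$. Lemma 3.2 then gives (3.5). ∎

## 4. The semilinear equation with small heaters

Let $1/h$ be an integer. We define the heaters and the control bound by
$$H_i=hs_i+(0,h^3)^3,\qquad H=\bigcup_{i\in S}H_i,\qquad u_b=ah^{-8}\,1_H.\tag{4.1}$$
Each heater has maximal power $ah$. For $u$ supported in $H$, put
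$$U_i=\frac1{ah}\int_{H_i}u\,dx,\qquad \|u\|_*=\frac1{ah}\|u\|_{L^1},\qquad V_U=\frac{a}{2\pi\kappa_+}\sum_{i\in S}U_ig_i .$$
As $u$ ranges over the admissible controls, $U$ ranges over $[0,1]^S$, and $\|u\|_*=\sum U_i\le n$. We also allow complex $u$, in order to obtain derivative estimates from Cauchy's inequality.

**Lemma 4.1.** *Let $na\le c$ and $nh\le c$. On the set $\{u\in L^\infty(H;\mathbb C):\|u\|_*<3n\}$, equation (3.1) has a solution $w\in H^1(\Omega)\cap L^\infty(\Omega)$ that depends holomorphically on $u$ and satisfies*
$$\|w\|_{L^\infty(\Gamma)}\le Cna,\qquad\|w\|_{L^1(\Omega)}+\|w\|_{L^1(\Gamma)}\le Ch,$$
$$\|\nabla w\|_{L^2(\Omega_g)}+\|w-V_U(\cdot/h)\|_{L^\infty(\Gamma_1)}\le Ch^{1/2}.$$
*For real $u$, the state is $y=\theta+w$.*

*Proof:* Let $s_3<0$, and let $s^*$ be the mirror image of $s$ in the plane $x_3=0$. The fundamental solution for two half-spaces with conductivities $\kappa_s$ and $\kappa_g$ is
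$$\mathcal G(x,s)=\begin{cases}\dfrac1{2\pi\kappa_+|x-s|},&x_3\ge0,\\[3mm] \dfrac1{4\pi\kappa_s}\Big(\dfrac1{|x-s|}+\dfrac{\kappa_s-\kappa_g}{\kappa_+|x-s^*|}\Big),&x_3\le0.\end{cases}$$
Put $W=\int\mathcal G(\cdot,s)u(s)\,ds$ and $w_0=\chi W$. We have $H\subset B_{1/4}$, and $\partial_3\chi=0$ on the plane. Hence
$$\int_\Omega\kappa\nabla w_0\cdot\nabla\zeta=\int_\Omega(u-f)\zeta,\qquad f=\kappa(2\nabla\chi\cdot\nabla W+W\Delta\chi),$$
with $|f|\le Cnah$. The source has total variation at most $3nah$ and lies at depth at least $h/2$. Minkowski's inequality therefore gives
$$\|w_0\|_{L^\infty(\Gamma)}\le Cna,\qquad \|w_0\|_{L^4(\Gamma)}+\|\nabla w_0\|_{L^2(\Omega_g)}\le Cnah^{1/2},$$
$$\|w_0\|_{L^{4/3}(\Gamma)}+\|w_0\|_{L^1(\Omega)}\le Cnah.$$
Replacing each $s\in H_i$ by $hs_i$ and removing the cutoff shows that $|w_0-V_U(\cdot/h)|\le Cnah$ on $\Gamma_1$.

Let $N(w)=\Phi(w)-4\theta^3w$. Then $w=w_0+r$ solves (3.1) precisely if $r$ solves (3.2) with the above $f$ and with
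$$g=-G\big(4\theta^3w_0+N(w_0+r)\big).$$
Consider the associated fixed point map on the ball $\|r\|_{L^\infty(\Gamma)}\le na$. By Lemma 3.1, its Lipschitz constant is at most $Cna\le\frac12$, and its value at zero has norm at most $Cnah^{1/2}\le na/2$. It thus has a fixed point with $\|r\|_{L^\infty(\Gamma)}\le Cnah^{1/2}$. This fixed point is a uniform limit of iterates that are holomorphic in $u$.

The first estimate in Lemma 3.1(ii) gives
$$\|r\|_{H^1}\le Cnah+Cna\|r\|_{H^1},$$
so that $\|r\|_{H^1}\le Cnah$. All asserted bounds follow. For real $u$, the function $\theta+w$ is real and positive on $\Gamma$. By uniqueness, it is the state. ∎

## 5. Embedding of quadratic programs

**Theorem 5.1.** *Assume (A1)–(A3), and fix $R$. Let $0<\eta\le\frac12$, let $A$ have range $R$ on $S$, and let $b\in\mathbb R^S$, with $|A_{ij}|\le1$ and $|b_i|\le1$. Then there are a number $\lambda\ge1/\eta$ and an instance of size $L\le(n/\eta)^C$, with $u_b$ of the form (4.1), such that all admissible $u,v$ satisfy*
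$$j(u)-j(0)=\lambda\big(c_*U^\top AU+b^\top U+E(u)\big),\tag{5.1}$$
$$E(0)=0,\qquad|E(u)-E(v)|\le\eta\,\|u-v\|_*.\tag{5.2}$$
*The quantities $L$, $u_b$, and $\lambda$ do not depend on $A$ and $b$. If $A$, $b$, and $\eta$ are rational, the instance can be computed in time polynomial in $n/\eta$ and their encoding length.*

Every matrix has some finite range. Up to scaling, the theorem thus covers every quadratic program on a cube, with an exponent $C$ that depends on the range.

*Proof:* We choose
$$1/a=\lceil C_1n^5/\eta\rceil,\qquad h=a^{C_2},\qquad L=h^{-13},\qquad\lambda=a^2h^{-8}/\kappa_+,$$
with large integers $C_1$ and $C_2$, fixed in this order. We write $X\lesssim Y$ if $X\le a^{-C}Y$ with $C$ independent of $C_2$.

*Step 1: The target.* By Lemma 3.3, there is a measure $\mu$ satisfying (3.5) such that $P=P_\mu$ obeys
$$|P(s_i)+ah\,b_i|\le h^2\qquad(i\in S).\tag{5.3}$$
Only (3.5) and (5.3) will be used. Define $p(x)=\chi(x)P(x/h)$.

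On each closed half-space, $P$ and its first two derivatives are $\lesssim1$. For $|x|\ge1/(2h)$, we have $|P|\lesssim h^2$ and $|\nabla P|\lesssim h^3$. Since $P$ is harmonic off the plane, it follows that
$$|\Delta p|\lesssim h^2\ \text{ for }x_3\ne0.\tag{5.4}$$
The formula for $P$ also gives
$$\|p\|_{L^1(\Gamma)}\lesssim h^2,\qquad\int_{|x'|>1/(2h)}|P(x',0)|\,dx'\lesssim h.\tag{5.5}$$

On each grid cube in $\Omega_g\cap B_2$, let $z$ be an integer vector within distance 2 of the value of $h^{-10}\nabla p$ at the center. Set $z=0$ elsewhere. In $\Omega_g$, we have $|\nabla p|\lesssim h^{-1}$ and $|\nabla^2p|\lesssim h^{-2}$. Hence, for large $C_2$,
$$|z|\le L,\qquad|z-h^{-10}\nabla p|\le C\quad\text{in }\Omega_g.\tag{5.6}$$
The heaters are unions of grid cubes, and $ah^{-8}$ is an integer below $L$. Thus $(z,u_b)$ is an instance of size $L$.

*Step 2: Testing the state equation.* Let $u$ and $w$ be as in Lemma 4.1. We apply Green's formula on each side of the plane. Because $p$ is even in $x_3$, the two boundary terms agree. By (5.4),
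$$\Big|\int_{\Omega_s}\nabla p\cdot\nabla w-\int_{\Omega_g}\nabla p\cdot\nabla w\Big|\lesssim h^2\|w\|_{L^1(\Omega)}\lesssim h^3.$$
Taking $\zeta=p$ in (3.1), we find
$$\Big|\kappa_+\int_{\Omega_g}\nabla p\cdot\nabla w+\int_{\Gamma_1}p\,G(\Phi(w))-\int_Hup\Big|\lesssim h^3.\tag{5.7}$$

On $H_i$, we have $|p-P(s_i)|\lesssim h^2$. With (5.3), this yields
$$\Big|\int_Hup+a^2h^2\,b^\top U\Big|\lesssim h^3.\tag{5.8}$$

By Lemmas 3.1(i) and 4.1, $G(\Phi(w))$ differs on $\Gamma_1$ from $\sigma\varepsilon\Phi(V_U(\cdot/h))$ by at most $Ch^{1/2}$. Using (5.5) and rescaling, we obtain
$$\Big|\int_{\Gamma_1}p\,G(\Phi(w))-\sigma\varepsilon h^2\int_{\mathbb R^2}P\,\Phi(V_U)\,dx'\Big|\lesssim h^{5/2}.\tag{5.9}$$

Now expand $\Phi(V)=4\theta^3V+6\theta^2V^2+4\theta V^3+V^4$, and use (3.4), (3.5), and $\sum|U_i|\le3n$. The linear term contributes at most $Cn^2a^3$. The error in the quadratic term is at most $Cn^3a^4$. The cubic and quartic terms contribute at most $C(n^4a^3+n^5a^4)$. Therefore
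$$\Big|\sigma\varepsilon\int_{\mathbb R^2}P\,\Phi(V_U)\,dx'-c_*a^2U^\top AU\Big|\le Cn^5a^3.\tag{5.10}$$
Note that the large factor $\|\mu\|$ does not enter (5.10).

*Step 3: The objective.* The state for $u=0$ is the constant $\theta$. For admissible $u$, it follows that
$$j(u)-j(0)=\int_{\Omega_g}\big(\tfrac12\nabla w-z\big)\cdot\nabla w+\frac\nu2\int_Hu^2.$$
Define, without complex conjugation,
$$E_0(u)=\frac1\lambda\int_{\Omega_g}\big(\tfrac12\nabla w-z\big)\cdot\nabla w-c_*U^\top AU-b^\top U.$$
This function is holomorphic for $\|u\|_*<3n$. By (5.6) and Lemma 4.1, the integral differs from $-h^{-10}\int_{\Omega_g}\nabla p\cdot\nabla w$ by at most $C$. Combining (5.7)–(5.10), we get
$$|E_0(u)|\le Cn^5a+a^{-C}h^{1/2}\le\eta/2$$
for suitable $C_1$ and $C_2$.

If $u$ is admissible and $\|v\|_*=1$, then $t\mapsto E_0(u+tv)$ is holomorphic for $|t|<2n$. Cauchy's inequality gives $|E_0'(u)v|\le\eta/2$. On the admissible set, the Tikhonov term has Lipschitz constant at most
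$$\nu a^2h^{-7}=\lambda\nu\kappa_+h\le\lambda\eta/2$$
with respect to $\|\cdot\|_*$. This proves (5.1) and (5.2). For large $C_2$, we also have $\lambda\ge1/\eta$.

*Step 4: Computation.* Conditions (3.5) and (5.3) describe a linear program for the weights $\mu_\xi$, with polynomially many variables and constraints. Its coefficients are explicit expressions involving rational numbers, square roots, and $\pi$.

Lemma 3.3 provides a solution with zero error in (5.3) and with the norm bound in (3.5). We may therefore round the coefficients to accuracy $c\,h^2a^{2k}/n$ and solve the rounded program with $2C$ in (3.5) and $h^2/2$ in (5.3). This program is feasible, and its solutions satisfy (5.3), and (3.5) with $3C$. Linear programming finds one in polynomial time. The values of $z$ are then obtained from the formula for $p$. ∎

**Remark 5.2.** The construction never solves the state equation. It depends on the crucible only through finitely many fixed constants, so no computability assumption on $\Omega$, $\kappa$, or $\varepsilon$ is needed. For large $C_1$, every admissible control has total power at most $\eta$ and keeps the walls within $\eta$ of the ambient temperature.

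## 6. Hardness of global optimization

Testing whether a quadratic form takes a negative value on the nonnegative orthant is NP-hard [11]. We need a version with finite range and a polynomial gap. We start from EXACT COVER, which is NP-complete [6]: given $T\in\{0,1\}^{m\times m}$, decide whether $T\xi=(1,\dots,1)^\top$ has a solution $\xi\in\{0,1\}^m$. Repeating rows and adding zero columns shows that square matrices suffice.

**Lemma 6.1.** *Let $S=\{1,\dots,2m\}^2$ and $\tau=1/(10m^2)$. From $T$, one can compute in polynomial time a rational matrix $A$ of range 3 with $|A_{ij}|\le1$ such that:*

*(i) if there is no exact cover, then $U^\top AU\ge0$ for all $U\ge0$;*

*(ii) if there is an exact cover, then $U^\top AU=-\tau^2/7$ for some $U\in\{0,1\}^S$.*

*Proof:* Divide $S$ into $2\times2$ blocks indexed by $(r,l)\in\{1,\dots,m\}^2$. Call the four variables of a block $x_{rl}$, $\bar x_{rl}$, $t_{rl}$, and $v_{rl}$, and put $v_{r0}=0$. Consider the linear forms
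$$x_{rl}+\bar x_{rl}-t_{rl},\qquad x_{rl}-x_{r+1,l}\ \ (r<m),\qquad v_{rl}-v_{r,l-1}-T_{rl}x_{rl},\qquad v_{rm}-t_{rm},$$
together with the differences of the $t$-variables of blocks sharing a side. Let $q_0$ be the sum of the squares of all these forms plus $\sum x_{rl}\bar x_{rl}$. Define $A$ by
$$7\,U^\top AU=q_0(U)-\tau^2t_{11}^2.$$
The matrix has range 3. Each variable occurs in at most six forms, so $|A_{ij}|\le1$.

Given an exact cover $\xi$, put $t_{rl}=1$, $x_{rl}=\xi_l$, $\bar x_{rl}=1-\xi_l$, and $v_{rl}=\sum_{l'\le l}T_{rl'}\xi_{l'}$. These values lie in $\{0,1\}$, and $q_0=0$. This proves (ii).

Conversely, let $U\ge0$ and $U^\top AU<0$. Then $t_{11}>0$, and we normalize $t_{11}=1$. Every form has modulus below $\tau$, and $\min(x_{rl},\bar x_{rl})<\tau$. It follows that $|t_{rl}-1|\le2m\tau$. Hence $x_{1l}$ lies within $(2m+2)\tau$ of some $\xi_l\in\{0,1\}$, and $|x_{rl}-\xi_l|\le5m\tau$ for all $r$. Summing along row $r$ gives
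$$\Big|\sum_lT_{rl}\xi_l-1\Big|\le5m^2\tau+(3m+1)\tau<1.$$
The left-hand side is an integer, so $\xi$ is an exact cover. ∎

**Theorem 6.2.** *Fix any data satisfying (A1)–(A3). For instances as in Definition 2.1, it is NP-hard to distinguish between the following cases:*

*(a) $u=0$ is the unique global solution of (P);*

*(b) $\min j\le j(0)-1$.*

*This remains true for instances in which $u=0$ is a sharp local minimizer.*

*Proof:* Fix a rational $\gamma\in(0,1)$ with $\gamma\le c_*/28$. Given $T$, take $A$ from Lemma 6.1 and apply Theorem 5.1 with
$$R=3,\qquad n=4m^2,\qquad\eta=\frac{\gamma\tau^2}{2n},\qquad b_i=2\eta.$$
This takes polynomial time. Since $|E(u)|\le\eta\|u\|_*$, all admissible controls satisfy
$$c_*U^\top AU+\eta\|u\|_*\le\frac{j(u)-j(0)}{\lambda}\le c_*U^\top AU+3\eta\|u\|_*.\tag{6.1}$$
As $|U^\top AU|\le\|u\|_*^2$, the zero control is always a sharp local minimizer.

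If there is no exact cover, then (6.1) gives $j(u)>j(0)$ for all admissible $u\ne0$. If there is one, choose a control realizing the vector $U$ of Lemma 6.1(ii). Then
$$j(u)-j(0)\le\lambda\big(-4\gamma\tau^2+\tfrac32\gamma\tau^2\big)\le-\lambda\eta\le-1.\qquad∎$$

**Corollary 6.3.** *Fix any data satisfying (A1)–(A3), and consider instances as in Definition 2.1.*

*(i) Unless P = NP, no polynomial algorithm computes $\min j$ with error at most $1/3$.*

*(ii) Unless P = NP, no polynomial algorithm returns an admissible rational grid function $u$ with $j(u)<j(0)$ whenever $\min j\le j(0)-1$.*

*(iii) Unless NP = coNP, no necessary and sufficient condition for global optimality of $u=0$ can be verified in polynomial time, even with a certificate of polynomial length.*

*Proof:* The value $j(0)=\frac12\|z\|_{L^2}^2$ is known exactly, so (i) follows from Theorem 6.2. For (ii), run the algorithm on the instances constructed there and compute $U$ from its output. By (6.1) and Lemma 6.1, we obtain an admissible output with $U^\top AU<0$ exactly when a cover exists. A condition as in (iii) would certify the absence of an exact cover. ∎

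## 7. The number of optimal controls

For $X\in\{0,1\}^S$, let $u_X$ be the bang-bang control that equals $X_iu_b$ on $H_i$. For admissible $u$, the difference $u-u_X$ has one sign on each heater. Hence $\|u-u_X\|_*=\sum|U_i-X_i|$.

Write $q$ for the polynomial in (5.1). Suppose that, for some $\rho>0$,
$$(1-2X_i)\,\partial_iq(U)\ge2\eta\qquad\text{for all }i\in S\text{ and }|U-X|_\infty\le\rho.\tag{7.1}$$
Integrating along the segment from $X$ to $U$ and using (5.2), we obtain
$$j(u)\ge j(u_X)+\lambda\eta\,\|u-u_X\|_*\qquad\text{whenever }|U-X|_\infty\le\rho.\tag{7.2}$$

**Theorem 7.1.** *Assume (A1)–(A3).*

*(i) For every $n\ge2$, there is an instance of size at most $n^C$ with at least $2^n$ sharp local minimizers.*

*(ii) For every $k\ge1$, there are bounded step functions $z$ and $u_b$ for which (P) has exactly $k$ global solutions. All of them are bang-bang.*

*Proof:* (i) Let $\gamma=\min(1,c_*)$. Apply Theorem 5.1 with $n$ sites to $q(U)=\gamma\sum U_i(1-U_i)$, taking $\eta=\gamma/4$. Then (7.1) holds at every vertex with $\rho=1/4$.

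(ii) For $t$ in the standard simplex of $\mathbb R^k$, put
$$q_t(U)=-\sum_{i=1}^k\big(1+\tfrac12t_i\big)U_i^2+3\sum_{i<l}U_iU_l .$$
At the unit vector $e_i$, its value is $-1-t_i/2$. At all other vertices of the cube, it is nonnegative. Since $q_t$ is strictly concave in each variable, its minimizers on the cube are among the $e_i$. Condition (7.1) holds at each $e_i$ for some $\rho>0$ and all small $\eta$, uniformly in $t$.

Divide $q_{e_1},\dots,q_{e_k}$ by a common constant so that Theorem 5.1 applies with $R=k$, and absorb that constant into $\lambda$ and $\eta$. We obtain targets $z_1,\dots,z_k$ with the same $u_b$ and $\lambda$, and with errors $E_1,\dots,E_k$ satisfying (5.2). The difference $j(u)-j(0)$ is affine in $z$. For $z=\sum t_lz_l$, the representation (5.1)–(5.2) therefore holds with $q_t$ and $E_t=\sum t_lE_l$.

Since $|E_t(u_{e_i})|\le\eta$, the continuous map
$$t\mapsto\Big(\frac1k+2E_t(u_{e_i})-\frac2k\sum_lE_t(u_{e_l})\Big)_{i=1}^k$$
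maps the simplex into itself if $4\eta\le1/k$. By Brouwer's theorem, it has a fixed point. At this point, all values $j(u_{e_i})$ coincide.

Any global solution $u$ satisfies $q_t(U)\le\min q_t+2k\eta$. For small $\eta$, compactness shows that $|U-e_i|_\infty\le\rho$ for some $i$, uniformly in $t$. By (7.2), $u=u_{e_i}$. The solution set is thus exactly $\{u_{e_1},\dots,u_{e_k}\}$. ∎

## 8. A model problem without radiation

The moment construction also applies to a standard semilinear problem. Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ containing $B_2$, fix $\nu>0$, and consider

$$
(\mathrm P_0)\qquad
\begin{aligned}
&\text{minimize}&&j(u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\
&\text{subject to}&&-\Delta y+y^3=u\ \text{ in }\Omega,\qquad y=1\ \text{ on }\partial\Omega,\qquad0\le u\le u_b.
\end{aligned}
$$

Instances are defined as in Definition 2.1, with scalar functions $y_d$ and $u_b$ on $\Omega$.

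**Theorem 8.1.** *The conclusions of Theorem 6.2 and Corollary 6.3 hold for $(\mathrm P_0)$, with $\min j-j(0)$ in place of $\min j$ in Corollary 6.3(i).*

*Proof:* The arguments of Section 6 need only a polynomially computable representation (5.1), with some fixed $c_*>0$, with $\lambda\ge1/\eta$, and with $|E(u)|\le\eta\|u\|_*$. We establish one. Choose $a$, $h$, $u_b$, and $\mu$ as in Theorem 5.1, and keep the notation $\lesssim$.

Let $\bar y$ be the state for $u=0$. It is smooth in $\Omega$, and $0<\bar y\le1$. For admissible $u$, put $w=y-\bar y$. Then
$$-\Delta w+F=u,\qquad F=3\bar y^2w+3\bar yw^2+w^3,\qquad w|_{\partial\Omega}=0.$$
By the maximum principle, $0\le w\le W$, where $W$ is the Newton potential of $u$. We have $\|W\|_{L^{5/2}(\Omega)}\le Cah\|u\|_*$ and $\|W\|_{L^\infty}\le Ch^{-2}$. Since $a\|u\|_*\le1$, this gives
$$\int_\Omega W^3\le Ch^{3/2}\|u\|_*.$$

Let $D$ be the union of the balls $D_i$ of radius $h/4$ around the points $hs_i$. Outside $D$, we have $W\le Cna\le C$. Thus
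$$0\le F\le C(W+W^31_D),\qquad\int_DF\lesssim h^{3/2}\|u\|_*.\tag{8.1}$$

Represent $w$ by the Dirichlet Green function, whose regular part is bounded in $B_1\times B_1$. Points within distance $h^2$ of $h\xi$, $\xi\in\Xi$, have distance at least $h/2$ from $D$. At these points, the potential of $W$ is $\lesssim h\|u\|_*$, and that of $W^31_D$ is $\lesssim h^{1/2}\|u\|_*$. Consequently,
$$\Big|w(x)-\frac a{4\pi}\sum_iU_ig_i(\xi)\Big|\lesssim h^{1/2}\|u\|_*\qquad\text{for }|x-h\xi|\le h^2.\tag{8.2}$$

Let $\psi_\xi\ge0$ have integral one and support within distance $h^2$ of $h\xi$. Let $0\le\phi_i\le1$ equal 1 on $H_i$ and have support in $D_i$. We obtain both by translating and scaling fixed piecewise polynomial $C^3$ functions. Put
$$p=\sum_\xi\mu_\xi\psi_\xi-\frac ah\sum_ib_i\phi_i.$$
Testing the equation for $w$ with $p$ gives
$$\int_\Omega w\,\Delta p=\int_\Omega pF+a^2b^\top U.$$
On the supports of the $\psi_\xi$, we have $|\bar y-\bar y(0)|\lesssim h$. Set $c_*=3\bar y(0)/(4\pi)^2>0$. From (8.1), (8.2), and (3.5), we obtain
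$$\Big|\int_\Omega pF-c_*a^2U^\top AU\Big|\le\big(Cn^5a^3+a^{-C}h^{1/2}\big)\|u\|_*.$$

Let $y_d$ be an integer step function that differs from $-h^{-8}\Delta p$ by at most a constant. It suffices to take for $L$ a fixed power of $1/h$. In the identity
$$j(u)-j(0)=h^{-8}\int_\Omega w\,\Delta p+\int_\Omega\big(\bar y+\tfrac12w-y_d-h^{-8}\Delta p\big)w+\frac\nu2\int_\Omega u^2,$$
the last two terms are bounded by $Ch^{-7}\|u\|_*$. For large $C_1$ and $C_2$, the required representation follows with $\lambda=a^2h^{-8}$. ∎
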